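# SHARP PINCHING CONSTANTS FOR THE SECOND-ORDER CONDITION IN DISCRETE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We are concerned with the problem

$$
(\mathrm I)\qquad \text{minimize }\ \varphi(x)=\max_{i\in[0:N]}f_i(x),\qquad x\in X,
$$

where $X$ is a real Banach space and the $f_i$ are of class $C^2$ near a point $\bar x$. Let $R$ be the set of indices active at $\bar x$. Put $a_i=f_i'(\bar x)$, $Q_i=f_i''(\bar x)$, and

$$
V=\Big\{\lambda\in\mathbf R^R \;\Big|\; \sum\lambda_ia_i=0\Big\},\qquad 
\Lambda=\Big\{\lambda\in V\;\Big|\; \lambda\ge0,\ \sum\lambda_i=1\Big\}.
$$

We assume that $\bar x$ is stationary, that is, $\Lambda\ne\emptyset$. Let $R_2(g)$ be the set of $i\in R$ for which $\langle a_i,g\rangle$ is largest. The second-order condition of Dem'yanov–Malozemov type [2], in the form given by Luu [1, Corollary 3.2], asks that for some $\sigma>0$

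$$
\max_{i\in R_2(g)}Q_i(g,g)\ge\sigma\|g\|^2\qquad\text{for all } g\in X. \tag{1.1}
$$

Luu's Theorem 3.1 treats Banach spaces. Its hypothesis is stronger, because the direction in $R_2$ and the argument of $Q_i$ vary independently.

The conclusion of these results, that $\bar x$ is a strict local minimum, survives any change of variables. Condition (1.1) does not. The invariant data are the Lagrangian Hessians $Q(\lambda)=\sum\lambda_iQ_i$, $\lambda\in\Lambda$, on which the multiplier conditions are based (see [3]). We ask: *how much may $Q(\lambda)$ vary with the multiplier, if (1.1) is to hold in some system of coordinates?*

Call $\bar x$ **$\kappa$-pinched** if there is a continuous coercive quadratic form $q$ with

$$
q\le Q(\lambda)\le\kappa q\qquad\text{for all }\lambda\in\Lambda. \tag{1.2}
$$

This forces $X$ to be isomorphic to a Hilbert space. We use four parameters:

- $m=\dim\Lambda$;
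- $d$, the codimension (possibly infinite) of the common kernel of the forms $Q(\lambda)-Q(\lambda')$, $\lambda,\lambda'\in\Lambda$;
- $r$, the rank of the active gradients;
- $n=|R|$.

In Section 2 we show that a quadratic substitution makes all active $f_i$ strongly convex near a $\kappa$-pinched point whenever $\kappa$ is smaller than one of the numbers

$$
\frac{m+1}{m-1},\qquad \frac{d+1}{d-1},\qquad \frac{r+1}{r}.
$$

In Section 3 we show that each constant is best possible, for every value $\ge2$ of its parameter. Above it there are problems for which (1.1) fails in all $C^2$ coordinates. Section 4 deals with the number of functionals. There $\kappa-1<c\,n^{-3/4}(\log 2n)^{-1/4}$ is sufficient, while $\kappa-1\le Cn^{-2/3}$ is not sufficient for large $n$. The exact exponent is not determined. Section 5 adds equality and inequality constraints in Hilbert spaces.

Quadratic corrections of Hessians go back at least to Craven's work on invexity [4], and convexifiable functions are surveyed in [5]. The reduction in Lemma 2.1 is elementary, and we claim no novelty for it. It leads to a problem on matrix convex sets, a subject that contains the closest earlier results. For centrally symmetric $\Lambda$, the first two bounds correspond to the known inclusion constants $m$ (see [6], [7], [8]) and $d$ (see [9]). The example with anticommuting matrices comes from that literature, and the use of unbiased bases comes from quantum steering [10]. Multiplier polytopes need not be symmetric, and we show that the two constants hold without symmetry. We know of no earlier counterpart of the constant $(r+1)/r$ or of the bounds in Section 4. Inclusion constants of particular polytopes are studied in [8], [11], [12]. For a cube with $n$ facets the constant has order $n^{1/2}$, and Theorem 4.2 exhibits polytopes that reach $n^{2/3}$.

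## 2. SUFFICIENT PINCHING CONDITIONS

Under (1.2) we use $q$ as the inner product of $X$. Forms are then identified with self-adjoint operators, and $q$ with $I$. We write $H(g)$ for $H(g,g)$.

DEFINITION. The point $\bar x$ *admits a convexifying substitution* if there is a continuous symmetric bilinear map $B:X\times X\to X$ such that, for
$$\Phi(u)=\bar x+u+\tfrac12B(u,u),$$
each $f_i\circ\Phi$, $i\in R$, has a coercive Hessian at $0$.

In that case $\Phi$ is a local diffeomorphism, and the functions $f_i\circ\Phi$, $i\in R$, and $\varphi\circ\Phi$ are strongly convex near $0$. Both (1.1) and the hypothesis of [1, Theorem 3.1] hold in the variable $u$.

THEOREM 2.1. *Let $\bar x$ be a $\kappa$-pinched stationary point. Suppose that one of the following holds:*

*a) $(m-1)\kappa<m+1$;*

*b) $d<\infty$ and $(d-1)\kappa<d+1$;*

*c) $r\kappa<r+1$.*

*Then $\bar x$ admits a convexifying substitution.*

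Call an affine family of forms $S(\lambda)$, $\lambda\in\Lambda$, *decomposable* if $S(\lambda)=\sum\lambda_iH_i$ with continuous forms $H_i\ge0$. By Farkas' lemma, every nonnegative affine function on $\Lambda$ can be written as $\sum c_i\lambda_i$ with $c_i\ge0$. Hence a finite sum of terms $\ell(\lambda)H$, with $\ell\ge0$ affine and $H\ge0$, is decomposable.

Let $R_+$ be the union of the supports of the multipliers. Some multiplier has support exactly $R_+$. Therefore $\Lambda$ spans the space of vectors of $V$ supported in $R_+$.

LEMMA 2.1. *If $Q(\lambda)-P$ is decomposable for some continuous coercive form $P$, then $\bar x$ admits a convexifying substitution.*

*Proof.* We have $Q(\lambda)=\sum\lambda_iH_i$ on $\Lambda$, with $H_i\ge P$. For all $g,h$, the vector $\big((H_i-Q_i)(g,h)\big)_{i\in R_+}$ is orthogonal to every linear relation among the $a_i$, $i\in R_+$. So it lies in the range of the map $x\mapsto(\langle a_i,x\rangle)_{i\in R_+}$. Composing with a linear right inverse of this map gives $B_0$ with
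$$Q_i+\langle a_i,B_0\rangle=H_i\qquad(i\in R_+).$$

By Farkas' lemma there is $v\in X$ with $\langle a_i,v\rangle\ge0$ for all $i\in R$, the inequality being strict for $i\notin R_+$. Put $B=B_0+tP(\cdot,\cdot)v$. Then $(f_i\circ\Phi)''(0)=Q_i+\langle a_i,B\rangle$ is coercive for every $i\in R$ when $t$ is large. ∎

We use John's theorem [13] in the following form. Suppose that the unit ball of $\mathbf R^k$ is the ellipsoid of least volume containing a convex body, or the ellipsoid of greatest volume contained in it. Then there are finitely many contact points $u_j$ and weights $p_j\ge0$ with

$$
\sum p_j=1,\qquad\sum p_ju_j=0,\qquad\sum p_ju_ju_j^T=I/k. \tag{2.1}
$$

*Proof of Theorem 2.1.* If $m=0$ or $d=0$, then $Q(\lambda)$ is constant and Lemma 2.1 applies. Assume $m,d\ge1$.

a) Identify the affine hull of $\Lambda$ with $\mathbf R^m$ so that the least ellipsoid containing $\Lambda$ is the unit ball. Take $u_j\in\Lambda$ and $p_j$ as in (2.1). Since $Q$ is affine,

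$$
Q(x)=\sum p_j\,(1+m\langle u_j,x\rangle)\,Q(u_j).
$$

The functions $\ell_j^\pm(x)=1\pm\langle u_j,x\rangle$ are nonnegative on $\Lambda$, and $\sum p_j\ell_j^\pm=1$. Moreover
$$1+m\langle u_j,x\rangle=\tfrac{m+1}2\ell_j^+(x)-\tfrac{m-1}2\ell_j^-(x).$$
With $\eta=\frac12\big(m+1-(m-1)\kappa\big)>0$, this yields

$$
Q(x)-\eta I=\frac{m+1}2\sum p_j\ell_j^+(x)\big(Q(u_j)-I\big)+\frac{m-1}2\sum p_j\ell_j^-(x)\big(\kappa I-Q(u_j)\big).
$$

The right side is decomposable by (1.2), and Lemma 2.1 applies.

b) Fix $\mu\in\Lambda$. Let $X_0$ be the common kernel in the definition of $d$, and let $X_1$ be its $Q(\mu)$-orthogonal complement. Then
$$Q(\lambda)(x_0+x_1)=Q(\mu)(x_0)+Q(\lambda)(x_1)\qquad(x_0\in X_0,\ x_1\in X_1).$$
So it is enough to decompose $Q(\lambda)-\eta I$ on $X_1=\mathbf R^d$ for some $\eta>0$.

By Carathéodory's theorem there is a finitely supported random unit vector $u$ whose moments up to order four are those of the uniform distribution. For symmetric $A$ we then have

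$$
\mathbf E\,uu^T=\frac Id,\qquad \mathbf E\,(u^TAu)\,uu^T=\frac{2A+(\operatorname{tr}A)I}{d(d+2)} .
$$

Hence $A=d\,\mathbf E\,\ell_u(A)\,uu^T$, where

$$
\ell_u(A)=\frac{d+1}2\,u^TAu-\frac12\operatorname{tr}\big(A(I-uu^T)\big).
$$

By (1.2), $\ell_u(Q(\lambda))\ge\eta:=\frac12\big(d+1-(d-1)\kappa\big)>0$. Therefore
$$Q(\lambda)-\eta I=d\,\mathbf E\,\big(\ell_u(Q(\lambda))-\eta\big)uu^T$$
is decomposable.

c) Only indices in $R_+$ affect decomposability, and discarding the others does not increase $r$. So assume $R=R_+$. If $r=0$, then $\Lambda$ is the whole simplex and $Q_i\ge I$ for all $i$, so Lemma 2.1 applies.

Let $r\ge1$, and regard the $a_i$ as vectors spanning $\mathbf R^r$. The polytope
$$\{b\mid 1+\langle a_i,b\rangle\ge0\ \text{ for all } i\}$$
is bounded, because a strictly positive combination of the $a_i$ vanishes. Choose the Euclidean structure so that its greatest inscribed ellipsoid is a unit ball, with centre $b_0$. Put
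$$s_i=1+\langle a_i,b_0\rangle>0,\qquad w_i=a_i/s_i .$$
Then $|w_i|\le1$, and (2.1) holds for the $w_i$ with suitable weights $p_i$. Note that $\sum\lambda_is_i=\sum\lambda_i$ for $\lambda\in V$. In particular, $\mu_i=p_i/s_i$ defines a multiplier. Set

$$
H_i=Q_i-r\sum_j\mu_j\langle a_i,w_j\rangle\,Q_j .
$$

Then $\sum\lambda_iH_i=Q(\lambda)$ on $\Lambda$.

Fix $g$ with $q(g)=1$. Since $\sum\lambda_i(Q_i(g)-s_i)\ge0$ on $\Lambda$, Farkas' lemma gives $b\in\mathbf R^r$ and $y_i\ge0$ with
$$Q_i(g)=s_i+y_i+\langle a_i,b\rangle .$$
It follows from (1.2) and (2.1) that

$$
\sum\mu_jy_j=Q(\mu)(g)-1\le\kappa-1,\qquad \sum\mu_jQ_j(g)\,w_j=\sum\mu_jy_jw_j+\frac br .
$$

Consequently

$$
H_i(g)=s_i+y_i-rs_i\sum_j\mu_jy_j\langle w_i,w_j\rangle\ \ge\ s_i\big(1-r(\kappa-1)\big)>0 .
$$

Thus all $H_i$ are coercive, and Lemma 2.1 applies once more. ∎

COROLLARY 2.1. *If $\dim\Lambda\le2$, every $\kappa$-pinched stationary point with $\kappa<3$ admits a convexifying substitution, whatever the number of variables and functionals.*

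## 3. SHARPNESS OF THE CONSTANTS

DEFINITION. A *$\kappa$-counterexample* is a problem (I) with quadratic functions on a Euclidean space, all active at $\bar x=0$, such that:

- $0$ is a $\kappa$-pinched stationary point;
- for every local $C^2$ diffeomorphism $\Phi$ fixing $0$, the functions $f_i\circ\Phi$ violate (1.1), and $\varphi\circ\Phi$ is not convex on any ball around $0$.

In such a problem $0$ is nevertheless a global minimum with quadratic growth, since $\varphi\ge\sum\lambda_if_i$ for $\lambda\in\Lambda$.

THEOREM 3.1. *A $\kappa$-counterexample exists in each of the following cases:*

*a) with any prescribed $m\ge2$, for every $\kappa>(m+1)/(m-1)$;*

*b) with any prescribed finite $d\ge2$, for every $\kappa>(d+1)/(d-1)$;*

*c) with any prescribed $r\ge2$, for every $\kappa>(r+1)/r$.*

Let $\mathcal S_k$ be the space of real symmetric $k\times k$ matrices with the trace inner product. We write $|A|$ for the corresponding norm and $\|A\|$ for the operator norm.

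LEMMA 3.1. *Let $a_1,\dots,a_n\in\mathbf R^r$ be the distinct vertices of a polytope containing $0$. Let $M_i,Z_i\in\mathcal S_k$ satisfy $I\le\sum\lambda_iM_i\le\kappa I$ for $\lambda\in\Lambda$, and*

$$
Z_i\ge0,\qquad\sum a_i\otimes Z_i=0,\qquad\sum\operatorname{tr}(Z_iM_i)<0. \tag{3.1}
$$

*Then the functions $f_i(y,z)=\langle a_i,y\rangle+\frac12(|y|^2+z^TM_iz)$ on $\mathbf R^r\times\mathbf R^k$ form a $\kappa$-counterexample.*

*Proof.* Pinching is clear. Linear substitutions affect neither (1.1) nor convexity, so we may assume $\Phi'(0)=I$. The restriction of $(f_i\circ\Phi)''(0)$ to $\{0\}\times\mathbf R^k$ has the form $H_i=M_i+\langle a_i,B\rangle$, where $B$ is a matrix with entries in $\mathbf R^r$. By (3.1), $\sum\operatorname{tr}(Z_iH_i)<0$. Hence $z^TH_iz<0$ for some $i$ and $z$.

Choose $y$ with $\langle a_i,y\rangle>\langle a_j,y\rangle$ for all $j\ne i$, and put $g=(\varepsilon y,z)$. For small $\varepsilon>0$ we have $R_2(g)=\{i\}$ and $(f_i\circ\Phi)''(0)(g,g)<0$. So (1.1) fails. Also, for small $t\ge0$, the function $\varphi(\Phi(tg))=f_i(\Phi(tg))$ is strictly concave in $t$. ∎

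LEMMA 3.2. *Let $E$ be a Euclidean space with orthonormal basis $(e_\alpha)$. Let $w_1,\dots,w_s\in E$ be such that*
$$\Pi=\{x\mid 1+\langle w_i,x\rangle\ge0\ \text{ for all } i\}$$
*is bounded. Let $T,Y:E\to\mathcal S_k$ be linear maps with $\|Tx\|\le1$ on $\Pi$ and $I+Yw_i\ge0$ for all $i$. Put*

$$
\tau=\frac1k\sum_\alpha\operatorname{tr}\big((Te_\alpha)(Ye_\alpha)\big).
$$

*If $1<\theta<\tau$, there is a $\frac{\theta+1}{\theta-1}$-counterexample with $n=2s$, $m=\dim E$ and $d\le k$.*

*Proof.* List each $w_i$ twice. As $\Pi$ is bounded, the $w_i$ span $E$, and $\sum p_iw_i=0$ for some $p_i>0$ with sum $1$. The linear map
$$\lambda(t,x)=\big(p_i(t+\langle w_i,x\rangle)\big)_i$$
from $\mathbf R\times E$ to $\mathbf R^{n}$ is injective. Let $V$ be its range, and let $a_i$ be the image of the $i$-th basis vector in $\mathbf R^n/V$. Then $V$ is the space of relations among the $a_i$, and $\Lambda=\lambda(1,\Pi)$.

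No vector of $V$ has exactly one negative coordinate, because of the repetition. Hence no $a_i$ is a convex combination of the others.

Choose $M_i\in\mathcal S_k$ with
$$\sum\lambda_i(t,x)M_i=\frac{\theta tI-Tx}{\theta-1}.$$
On $\Lambda$ this matrix lies between $I$ and $\frac{\theta+1}{\theta-1}I$. The matrices

$$
Z_i=p_i(I+Yw_i)=\lambda_i(1,0)\,I+\sum_\alpha\lambda_i(0,e_\alpha)\,Ye_\alpha
$$

are nonnegative and satisfy $\sum a_i\otimes Z_i=0$. Finally,
$$\sum\operatorname{tr}(Z_iM_i)=\frac{k(\theta-\tau)}{\theta-1}<0 .$$
Lemma 3.1 now applies. ∎

*Proof of Theorem 3.1.* In a) and b) put $\theta=(\kappa+1)/(\kappa-1)$, so that $1<\theta<m$, respectively $1<\theta<d$. Let $\varepsilon>0$ be small.

a) Take $E=\mathbf R^m$, with enough unit vectors $w_i$ that $|x|\le1+\varepsilon$ on $\Pi$. Let $\gamma_1,\dots,\gamma_m$ be anticommuting real symmetric involutions, and put $Yx=\sum x_\alpha\gamma_\alpha$. Then $(Yx)^2=|x|^2I$. With $T=Y/(1+\varepsilon)$, Lemma 3.2 applies with $\tau=m/(1+\varepsilon)>\theta$.

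b) Take $E=\mathcal S_d$. Let the $w_i$ be the matrices $\pm uu^T$, where $u$ runs over a finite set of unit vectors so dense that $\|A\|\le1+\varepsilon$ on $\Pi$. Put
$$TA=A/(1+\varepsilon),\qquad YA=2A-(\operatorname{tr}A)I .$$
Then $I+Y(uu^T)=2uu^T$ and $I-Y(uu^T)=2(I-uu^T)$ are nonnegative. The trace of $Y$ as an operator on $\mathcal S_d$ is $d(d+1)-d=d^2$. So $\tau=d/(1+\varepsilon)>\theta$, and Lemma 3.2 applies. Since $T$ maps onto $\mathcal S_d$, the parameter $d$ has the prescribed value.

c) Choose $c$ and $\varepsilon>0$ with $1+\varepsilon<c<r+1$ and $c/(c-1-\varepsilon)<\kappa$. For large $k$ there are orthonormal bases $(u_{jl})_{l=1}^k$ of $\mathbf R^k$, $j=0,\dots,r$, with
$$|\langle u_{jl},u_{j'l'}\rangle|\le\varepsilon/r\qquad(j\ne j').$$
Indeed, for independent random bases all these products are $O(\sqrt{\log k/k})$ with high probability. Put $P_{jl}=u_{jl}u_{jl}^T$. Passing to Gram matrices shows that
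$$0\le\sum_jP_{j,l_j}\le(1+\varepsilon)I\qquad\text{for every choice of } l_0,\dots,l_r .$$

Let $b_0,\dots,b_r$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbf R^r$. Put

$$
a_{jl}=b_j,\qquad M_{jl}=cI-(r+1)P_{jl},\qquad Z_{jl}=P_{jl}+\delta I .
$$

Here $\Lambda$ consists of the $\lambda\ge0$ with $\sum_l\lambda_{jl}=1/(r+1)$ for each $j$. Hence $\sum\lambda_{jl}M_{jl}$ lies between $(c-1-\varepsilon)I$ and $cI$ on $\Lambda$. Also $\sum a_{jl}\otimes Z_{jl}=0$, and

$$
\sum\operatorname{tr}(Z_{jl}M_{jl})=(r+1)k\,(c-r-1)+O(\delta)<0
$$

for small $\delta>0$.

It remains to separate the gradients. As $r\ge2$, we can move the $a_{jl}$ slightly to distinct points of the unit sphere. They are then the vertices of a polytope that still contains $0$. Their rank remains $r$, so $V$ moves continuously. Project each entry of the family $(Z_{jl})$ orthogonally onto the new $V$. Since the $Z_{jl}$ are positive definite, a small move preserves (3.1). By compactness, the new $\Lambda$ lies in an arbitrarily small neighbourhood of the old one. After multiplying the $M_{jl}$ by a positive constant, Lemma 3.1 applies. ∎

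## 4. CONDITIONS IN TERMS OF THE NUMBER OF FUNCTIONALS

Theorem 2.1 shows that $\kappa-1$ of order $1/n$ is always sufficient. The examples of Section 3 use many functionals, and this order can be improved.

THEOREM 4.1. *Let $\bar x$ be a $\kappa$-pinched stationary point with $n$ active functionals. If*

$$
(\kappa-1)\,(4n^3\log 2n)^{1/4}<2,
$$

*then $\bar x$ admits a convexifying substitution.*

*Proof.* As before, assume $R=R_+$, and fix a strictly positive $\mu^0\in\Lambda$. We may also assume $\kappa>1$. Put

$$
\theta=(4n^3\log2n)^{1/4},\qquad T_i=\frac{(\kappa+1)I-2Q_i}{\kappa-1},\qquad T(\lambda)=\sum\lambda_iT_i .
$$

On $\Lambda$ we have $\|T(\lambda)\|\le1$ and

$$
Q(\lambda)=\frac{\kappa+1-(\kappa-1)\theta}{2}\,I+\frac{\kappa-1}2\big(\theta I-T(\lambda)\big).
$$

By Lemma 2.1 it suffices to show that $\theta I-T(\lambda)$ is decomposable.

In any decomposition, $0\le H_i\le(\theta+1)I/\mu_i^0$. So decompositions of the compressions to finite-dimensional subspaces have a weak operator cluster point, which is a decomposition on $X$. We may therefore assume $X=\mathbf R^k$.

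Consider the cone of families $(H_i+G_i)$ with $H_i\ge0$ and $\sum\lambda_iG_i=0$ for all $\lambda\in V$. It is closed, because $\mu^0>0$. Its dual consists of the families $Z_i\ge0$ with $\sum a_i\otimes Z_i=0$. Thus we must prove

$$
\sum\operatorname{tr}(Z_iT_i)\le\theta \tag{4.1}
$$

for every such family with $\sum\operatorname{tr}Z_i=1$. Adding small multiples of $\mu_i^0I$ and renormalizing, we may assume that each $Z_i$ is positive definite.

Put
$$\rho=\sum Z_i,\qquad \mu_i=\operatorname{tr}Z_i,\qquad S_i=\mu_i^{-1}\rho^{-1/4}Z_i\rho^{-1/4}.$$
Then $\mu\in\Lambda$. Define $J:\mathcal S_k\to\mathbf R^n$ by $(JM)_i=\operatorname{tr}(S_iM)$. For $h$ in the range of $J$, the vector $\mu h=(\mu_ih_i)_i$ belongs to $V$. On this range define

$$
Lh=\rho^{1/4}\,T(\mu h)\,\rho^{1/4}.
$$

For symmetric $A$ we have $\operatorname{tr}(\rho^{1/2}A\rho^{1/2}A)\le\operatorname{tr}(\rho A^2)\le\|A\|^2$. Hence $|Lh|\le\|T(\mu h)\|$.

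Let $s_\alpha$ be the nonzero singular values of $J$. Let $e_\alpha\in\mathbf R^n$ be the corresponding orthonormal singular vectors, and put $t_\alpha=|Le_\alpha|$. There are at most $n$ indices $\alpha$. Computing the trace of the operator $LJ$ on $\mathcal S_k$ gives

$$
\sum\operatorname{tr}(Z_iT_i)=\operatorname{Tr}(LJ)\le\sum s_\alpha t_\alpha . \tag{4.2}
$$

We test $L$ on two families of vectors.

First, the matrix $\Gamma=JJ^*$ has entries $\operatorname{tr}(S_iS_j)\ge0$, and
$$\sum_j\mu_j\Gamma_{ij}=\operatorname{tr}(S_i\rho^{1/2})=1 .$$
So each column $\Gamma_i$ satisfies $\mu\Gamma_i\in\Lambda$, whence $|L\Gamma_i|\le1$. Therefore

$$
\sum s_\alpha^4t_\alpha^2=\sum_i|L\Gamma_i|^2\le n. \tag{4.3}
$$

Second, let $h$ be in the range of $J$ with $\|h\|_\infty\le1$. The vectors $\mu\pm\mu h$ are nonnegative elements of $V$, and their coordinate sums add up to $2$. Hence $\|T(\mu h)\|\le1$. By homogeneity, $|Lh|\le\|h\|_\infty$ on the range of $J$.

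Apply this to $h=\sum\xi_\alpha e_\alpha$, with independent standard Gaussian $\xi_\alpha$. Each $h_i$ has variance at most $1$, so $\mathbf E\exp(h_i^2/4)\le\sqrt2$. By Jensen's inequality,

$$
\sum t_\alpha^2=\mathbf E|Lh|^2\le\mathbf E\|h\|_\infty^2\le4\log2n. \tag{4.4}
$$

Hölder's inequality, (4.3) and (4.4) give

$$
\sum s_\alpha t_\alpha\le\Big(\sum s_\alpha^4t_\alpha^2\Big)^{1/4}\Big(\sum t_\alpha^2\Big)^{1/4}n^{1/2}\le\theta .
$$

Together with (4.2), this proves (4.1). ∎

THEOREM 4.2. *There is an absolute constant $C$ such that, for all sufficiently large $n$, there is a $(1+Cn^{-2/3})$-counterexample with at most $n$ functionals.*

*Proof.* Fix a large integer $p$, and let $\mathcal S_p^0$ be the space of matrices in $\mathcal S_p$ with trace zero. The constants $c_j,C_j>0$ below are absolute.

*Step 1.* There is a set $U$ of at most $C_1p^2$ unit vectors in $\mathbf R^p$ such that

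$$
\min_{u\in U}\ p\,u^TAu\le-c_0|A|\qquad\text{for all }A\in\mathcal S_p^0. \tag{4.5}
$$

Let $|A|=1$, and let $g$ be a standard Gaussian vector. The variable $\xi=g^TAg$ satisfies $\mathbf E\xi=0$, $\mathbf E\xi^2=2$ and $\mathbf E\xi^4\le60$. By Hölder's inequality, $\mathbf E\xi_-=\frac12\mathbf E|\xi|$ is bounded below. The Paley–Zygmund inequality then gives $\mathbf P(\xi\le-c_1)\ge c_2$.

By Markov's inequality, $|g|^2\le2p/c_2$ outside an event of probability at most $c_2/2$. Hence, with $c_0=c_1c_2/2$, the set
$$\{u\mid p\,u^TAu\le-c_0\}$$
has uniform measure at least $c_2/2$ on the sphere.

These sets are preimages of half-spaces of $\mathcal S_p$ under $u\mapsto uu^T$. So they form a family of Vapnik–Chervonenkis dimension at most $p^2+1$. The $\varepsilon$-net theorem [14] states that a family of dimension $D$, whose members have probability at least $\varepsilon$, can be pierced by $C(\varepsilon)D$ points. This proves (4.5).

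*Step 2.* Let $E=(\mathcal S_p^0)^p$ and $k=p^3$. For orthogonal $k\times k$ matrices $O_1,\dots,O_p$ put

$$
Y(A_1,\dots,A_p)=\sum_{j=1}^pO_j^T(A_j\otimes I_{p^2})\,O_j .
$$

We claim that the $O_j$ can be chosen so that

$$
\|YA\|\le80\max_j|A_j|\qquad\text{for all }A\in E. \tag{4.6}
$$

Let $M\in\mathcal S_k$ have trace zero and $\|M\|\le1$. Write a standard Gaussian vector of $\mathbf R^k$ as $g=|g|\zeta$. Then $\zeta$ is uniform on the sphere and independent of $|g|$, and $\mathbf E|g|^2=k$. By Jensen's inequality,

$$
\mathbf E\exp\big(k\,\zeta^TM\zeta/4\big)\le\mathbf E\exp\big(g^TMg/4\big)=\det(I-M/2)^{-1/2}\le\exp\big(|M|^2/8\big).
$$

Take the $O_j$ independent and Haar distributed. Fix a unit vector $\psi$, and fix $A$ with $\max_j|A_j|\le1$. The vectors $O_j\psi$ are independent and uniform, and $\sum_j|A_j\otimes I_{p^2}|^2\le k$. Consequently

$$
\mathbf P\big(|\psi^T(YA)\psi|>20\big)\le2\exp(-5k+k/8).
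$$

The unit sphere has a $\frac14$-net with at most $9^k$ points. Since $\dim E\le k$, the unit ball of the norm $\max_j|A_j|$ has a $\frac12$-net with at most $5^k$ points. As $2\cdot45^k\exp(-39k/8)<1$, some choice of the $O_j$ gives the bound $20$ on the product of the two nets. Passing from each net to the whole set costs a factor $2$. This proves (4.6).

*Step 3.* For $j\le p$ and $u\in U$, let $w_{ju}\in E$ have $j$-th component $p\,uu^T-I$ and all other components zero. By (4.5), the polytope $\Pi$ of Lemma 3.2 is contained in $\{\max_j|A_j|\le1/c_0\}$. By (4.6), the map $T=(c_0/80)Y$ satisfies $\|TA\|\le1$ on $\Pi$. Furthermore,

$$
I+Yw_{ju}=p\,O_j^T(uu^T\otimes I_{p^2})\,O_j\ge0 .
$$

Use an orthonormal basis of $E$ in which each vector lies in a single component. Then $\operatorname{tr}\big((Ye_\alpha)^2\big)=p^2$, and

$$
\tau=\frac{c_0}{80}\cdot\frac{p^2}{p^3}\cdot p\Big(\frac{p(p+1)}2-1\Big)\ge\frac{c_0p^2}{160}.
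$$

Lemma 3.2, with $\theta=\tau/2$, gives a counterexample with at most $2C_1p^3$ functionals and $\kappa\le1+C_2p^{-2}$. It remains to take the largest $p$ with $2C_1p^3\le n$. ∎

*Remark.* Let $\kappa_n$ be the supremum of the $\kappa$ for which every $\kappa$-pinched stationary point with at most $n$ active functionals satisfies (1.1) in some $C^2$ coordinates. For large $n$ we have proved

$$
c\,n^{-3/4}(\log n)^{-1/4}\le\kappa_n-1\le C\,n^{-2/3}.
$$

This excludes both the order $1/n$ given by Theorem 2.1 and the order $n^{-1/2}$ suggested by the cube. We do not know the exact exponent.

## 5. CASE OF EQUALITY AND INEQUALITY CONSTRAINTS

We finish with the constrained problem of [1, Section 4]:

$$
(\mathrm{II})\qquad\text{minimize }\varphi(x)\quad\text{subject to}\quad F(x)=0,\quad h_j(x)\le0\quad(j=1,\dots,l).
$$

Here $X$ is a Hilbert space and $F$ takes values in a Banach space. All data are $C^2$ near a feasible point $\bar x$, and $F'(\bar x)$ is surjective.

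Let $\Lambda$ now be the set of nonnegative weights $(\lambda,\nu)$ on the active $f_i$ and $h_j$, with total sum $1$, for which some Lagrangian

$$
\mathcal L=\sum\lambda_if_i+\sum\nu_jh_j+\langle y^*,F\rangle
$$

is stationary at $\bar x$. The functional $y^*$ is then unique. Let $Q(\lambda,\nu)$ be the restriction of $\mathcal L''(\bar x)$ to $\ker F'(\bar x)$. Define $m$ and $d$ from these data. Let $n$ be the number of active $f_i$ and $h_j$, and let $r$ be the rank of their gradients restricted to $\ker F'(\bar x)$.

COROLLARY 5.1. *Suppose that $\Lambda\neq\emptyset$, that (1.2) holds on $\ker F'(\bar x)$, and that $\kappa$ satisfies one of the inequalities in Theorems 2.1 and 4.1. Then the manifold $\{F=0\}$ has a local $C^2$ parametrization at $\bar x$ in which all active $f_i$ and $h_j$ are strongly convex. In particular, near $\bar x$ Problem (II) is a convex program in these coordinates.*

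*Proof.* The implicit function theorem gives a $C^2$ parametrization $\psi$ of $\{F=0\}$ by a neighbourhood of $0$ in $\ker F'(\bar x)$, with $\psi(0)=\bar x$ and $\psi'(0)$ the inclusion. Form Problem (I) with the functions $f_i\circ\psi-\varphi(\bar x)$ and $h_j\circ\psi$. Its multiplier set at $0$ is $\Lambda$.

For $(\lambda,\nu)\in\Lambda$ we have
$$\sum\lambda_i\,f_i\circ\psi+\sum\nu_j\,h_j\circ\psi=\mathcal L\circ\psi .$$
Since $\mathcal L'(\bar x)=0$, the Hessian of this function at $0$ is $Q(\lambda,\nu)$. Theorem 2.1 or Theorem 4.1 provides a convexifying substitution $\Phi$, and $\psi\circ\Phi$ is the required parametrization. ∎
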